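\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\nr}{{\sf r}}
\newcommand{\KL}{{\sf KL}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cR}{{\cal R}}
\newcommand{\one}{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks[1]

\begin{document}
\title{Base-station adaptation and the limits of cut bounds in multi-pair bi-directional relay networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-pair bi-directional relay network, every message starts or ends at one base station. Even when terminals forward for each other, the uplink alone and the downlink alone are described by minimum cuts, up to a constant gap. We ask whether the same is true of both together, and whether the base station gains by adapting its signal to what it has heard. We use the full time-division protocol of Kim, Smida and Devroye, repeated over several slots, on Gaussian networks with gains $0$ or $1$ that have $k$ uplink terminals, $k$ forwarding terminals and $k$ downlink terminals. For a class of such networks with non-reciprocal gains, we find the capacity region to within $\log_2(2k)$ bits in total, allowing arbitrary adaptive codes. For suitable unequal powers this has two consequences, both valid after the phase durations are optimized: 1) all edge-cut bounds together can overestimate the sum capacity by a factor arbitrarily close to two, which is the worst possible; 2) adaptation at the base station can raise the sum capacity by the same factor, but may need a number of slots linear in $k$. We also treat reciprocal gains and equal powers, with fixed durations and the uplink held at its sum capacity. For one such network with $k=3^L$, the best downlink sum rate at high SNR is $(3/2)^L$ units without adaptation and $2^L$ units with it, while edge-cut bounds allow $3^L$.
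\end{abstract}

\section{Introduction}

\subsection{Goal and motivation}
Kim, Smida and Devroye \cite{KSD} introduced a half-duplex network in which a base station exchanges messages with $m$ terminals, assisted by one relay. Two features set this model apart: all flows have the base station as a common end, and the terminals hear one another and can cooperate. To use the second feature, \cite{KSD} repeats a temporal protocol over several slots and lets terminals pass on what they received earlier. In all of the schemes given there, the base station encodes only its own messages. All of the outer bounds are cut-set bounds.

A common end is usually what makes a network problem tractable. Whatever the links among the terminals, the cut-set bound is within a constant of the capacity region if there is only uplink traffic \cite{ADT,NNC} or only downlink traffic \cite{KRV}. The same holds for a single two-way pair, which is a multicast problem. Here the constant depends on the number of nodes but not on the gains or powers.

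With several pairs, the cut-set bound itself fails for a simple reason. The uplink of one terminal and the downlink of another may compete for the same forwarding node. More general edge-cut bounds \cite{KS,HKL,KATW} detect this conflict, which leads to our questions.
\begin{quote}
\emph{Is the joint uplink--downlink capacity region described by edge-cut bounds of any kind? Should the base station's signal depend on the uplink it has already heard, and over how many slots?}
\end{quote}
The two questions are linked. A base station that has decoded part of the uplink can cancel in advance the interference which that part causes to the downlink. A converse must therefore account for arbitrarily many rounds of such cancellation.

\subsection{Related work}
1. {\bf Multi-pair relaying and adaptation.} Without links between terminals, the cut-set bound is tight for the deterministic multi-pair relay network \cite{AKSH}, and is within a constant of capacity for two Gaussian pairs \cite{SAKH}. Cheng and Devroye \cite{CD} identified single-hop two-way networks in which adaptation is useless or gains a bounded number of bits.

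2. {\bf Two-unicast networks.} Kamath, Anantharam, Tse and Wang \cite{KATW} showed that the generalized network sharing bound is the best edge-cut bound for two unicast sessions, and that it need not be tight. Fahim and Cadambe \cite{FC} showed that it also fails when one destination knows the interfering message; in their example the bound is $3$ and the sum capacity is $2.5$. Our base station is such a destination, since it knows the downlink. However, the networks of \cite{FC} are acyclic, which corresponds to a base station that does not adapt. We borrow from this line of work the use of a butterfly to force a node to learn an interfering message.

3. {\bf Index coding.} The relay in our networks faces an index coding problem \cite{BBJK}. Yi and Caire \cite{YC} studied a version in which decoded messages are handed to other receivers in some order. They showed that time sharing among acyclic sets of the conflict digraph is achievable, and that it is optimal for classes of digraphs where cycle and clique inequalities suffice. Our coding scheme realizes their idea through cancellation at the base station. Our converse must cover more, because the base station may learn arbitrary noisy functions of the messages, interleaved in any way. It also covers digraphs on which cycle and clique inequalities are loose by a polynomial factor. Amplifying a gap by substituting graphs into graphs is an idea from ordinary index coding \cite{BKLlex,AK}.

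\subsection{Contributions}
We work with the Full Time Division Broadcast (FTDBC) protocol of \cite{KSD}. To each digraph on $k$ vertices we attach two Gaussian networks with $m=3k$ terminals and gains in $\{0,1\}$, one non-reciprocal and one reciprocal. Each terminal either has an uplink message, or has a downlink message, or only forwards.

1. For the non-reciprocal network of any \emph{decomposable} digraph (Section \ref{sec:acyclic}), we find the capacity region with unlimited slots to within $\log_2(2k)$ bits in total. For transitive tournaments we do so for every number of slots (Theorem \ref{th:cap}).

2. We show that edge-cut bounds can overestimate the sum capacity by a factor arbitrarily close to two, and that adaptation can gain the same factor. Both statements use non-reciprocal gains and unequal powers, and hold with optimized phase durations (Corollary \ref{cor:two}). For gains in $\{0,1\}$ neither factor can be larger, up to an additive constant.

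3. For reciprocal gains and equal powers, we fix the durations and hold the uplink at its sum capacity. We then find the best downlink sum rate, up to a constant, for two families of tournaments (Theorem \ref{th:recip}). At high SNR, both the gain from adaptation and the error of edge-cut bounds grow polynomially in $m$.

The main tool is an inequality for interactive transcripts whose strength does not depend on the number of rounds (Theorem \ref{th:main}).

\subsection{Outline}
Section \ref{sec:prelim} describes the protocol and the networks, and Section \ref{sec:ineq} proves the transcript inequality. Sections \ref{sec:ach} and \ref{sec:outer} give achievable regions and outer bounds. Section \ref{sec:compare} combines them and compares the outcome with cut bounds. Section \ref{sec:concl} concludes. Two longer proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and protocol}
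Logarithms are to base two, $C(x):=\log(1+x)$ and $[k]:=\{1,\dots,k\}$. For $S\subseteq[k]$ we write $\bar S$ for the complement, $\one_S$ for the indicator vector, $A_S:=(A_i)_{i\in S}$ and $\rho(S):=\sum_{i\in S}\rho_i$.

The nodes are a base station $0$, a relay $\nr$ and $m$ terminals. One node transmits at a time. When node $v$ sends $X$, every node that hears $v$ receives $X$ plus its own independent ${\cal CN}(0,1)$ noise. The other nodes receive nothing.

A block of length $n$ is divided into $K$ \emph{slots}. In each slot the base station transmits first, then the terminals in turn, and then the relay. The code fixes the phase lengths in advance. They may vary from slot to slot and may be zero. In total, node $v$ has at most $n\Delta_v$ channel uses and expected energy at most $n\Delta_vP_v$, where $\sum_v\Delta_v\le1$. We write
\begin{align}
c_v:=\Delta_vC(P_v).
\end{align}
Messages are independent and uniform. Each transmitted symbol is an arbitrary function of the sender's messages and past observations. The capacity region $\cC_K$ is the closure of the set of rate tuples attainable with $K$ slots and vanishing error probability. In $\cC_\infty$ the number of slots is unrestricted and may grow with $n$, so every predetermined time-division schedule is covered. The base station is \emph{non-adaptive} if its signal depends only on its own messages.

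\subsection{The networks}
Let $G$ be a digraph on $[k]$ without loops. We say that $i$ \emph{conflicts with} $j$ if $i\to j$ is an arc, and we set
\begin{align}
N(i):=\{j:i\to j\},\qquad N[i]:=N(i)\cup\{i\},\qquad M(i):=[k]\setminus N[i].
\end{align}
For each $i\in[k]$ there are three terminals. The \emph{source} $s_i$ has an uplink message $U_i$ of rate $u_i:=R_{s_i,0}$. The \emph{sink} $t_i$ wants a downlink message $D_i$ of rate $d_i:=R_{0,t_i}$. The \emph{helper} $e_i$ has no traffic of its own. All other rates are zero. Within a slot the sources precede the helpers, and the sinks are given no airtime.

Table \ref{tab:links} lists the links of the \emph{non-reciprocal network}. The routes $s_i\to e_i\to0$ and $0\to e_i\to t_i$ share the helper. The relay and the overheard sources can help $t_i$ to remove uplink data from the helper's signal. The \emph{reciprocal network} is obtained by adding the reverse of every link. Since sinks are silent, the only effect is that $s_i$ now hears $e_i$ and $\nr$.

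\begin{table}[h]
\caption{Links of the non-reciprocal network}\label{tab:links}
\centering
\begin{tabular}{l||l}
\hline
Node & Hears\\ \hline
base station $0$ & all helpers\\
relay $\nr$ & all sources\\
source $s_i$ & no one\\
helper $e_i$ & $0$ and $s_i$\\
sink $t_i$ & $e_i$, $\nr$, and $s_j$ for $j\in M(i)$\\ \hline
\end{tabular}
\end{table}

For $\cP\subseteq\mathbb R_+^k$, let $\cR(\cP)$ be the set of nonnegative tuples $(u,d)$ that satisfy
\begin{align}
u_i&\le\min\{c_{s_i},c_{e_i}\},\qquad d_i\le c_{e_i},\label{eq:R1}\\
d([k])&\le c_0,\label{eq:R2}\\
u_i+d_i&\le c_{e_i}+\rho_i\label{eq:R3}
\end{align}
for all $i\in[k]$ and some $\rho\in c_\nr\cP$. Here $\rho_i$ is the rate at which helper $i$ serves both directions with the same transmission.

\subsection{Acyclic sets and decomposable digraphs}\label{sec:acyclic}
A set $J\subseteq[k]$ is \emph{acyclic} if it contains no directed cycle of $G$; two opposite arcs count as a cycle. Let $\cA(G)$ be the convex hull of the vectors $\one_J$ with $J$ acyclic. Let $\cA_K(G)$ be the same hull restricted to $|J|\le K$. Both sets are closed under decreasing coordinates within $\mathbb R_+^k$.

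A \emph{clique} is a set of vertices, possibly a singleton, any two of which are joined in both directions. We call $G$ \emph{elementary} if $\cA(G)$ is exactly the set of $\rho\ge0$ such that
\begin{align}
\rho(J)\le1\ \text{ for every clique }J,\qquad \rho(J)\le|J|-1\ \text{ for every directed cycle }J.\label{eq:elem}
\end{align}
Acyclic digraphs and directed cycles are elementary. So are perfect graphs, with each edge read as two arcs \cite{Chvatal}.

To \emph{substitute} digraphs $G_j$ into a digraph $H$, replace each vertex $j$ by a copy of $G_j$, called a block, and replace each arc $j\to l$ by all arcs from $G_j$ to $G_l$. The \emph{decomposable} digraphs form the smallest class that contains the single vertex and is closed under substitution of its members into elementary digraphs.

A \emph{tournament} has exactly one arc between any two vertices. We use two families of decomposable tournaments.

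$\bullet$ The \emph{transitive tournament} $O_k$ has $i\to j$ exactly when $j<i$. All of its vertex sets are acyclic.

$\bullet$ The \emph{iterated triangle} $T_L$ has $k=3^L$ vertices. Here $T_0$ is a single vertex, and $T_L$ is obtained by substituting three copies of $T_{L-1}$ into a directed triangle. An acyclic set meets at most two blocks, so the largest ones have $2^L$ vertices. Keeping two random blocks at every level gives an acyclic set that contains each vertex with probability $(2/3)^L$.

\section{An inequality for interactive transcripts}\label{sec:ineq}

Let $D,V,A_1,\dots,A_k$ be random vectors with joint law $\mathbb P$, and let $\mathbb Q$ be the product of their marginals. Assume that the relative entropy $\Theta:=\KL(\mathbb P\|\mathbb Q)$ is finite. A \emph{$K$-round transcript} is a family $(E_i^\kappa)_{i\in[k],\kappa\in[K]}$ such that
\begin{align}
E_i^\kappa\ \text{ is a function of }\ (D,A_i,\Pi^\kappa),\qquad\text{where }\ \Pi^\kappa:=(E_j^{\kappa'}:j\in[k],\ \kappa'<\kappa).\label{eq:transcript}
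\end{align}
In the application, $D$ is the downlink data, $A_i$ is what is local to branch $i$, $E_i^\kappa$ is the output of helper $i$ in slot $\kappa$, and $V$ is the output of the relay. Define
\begin{align}
r_i:=\sum_{\kappa=1}^KI(E_i^\kappa;V,A_{M(i)}\,|\,D,\Pi^\kappa).\label{eq:r}
\end{align}
This measures how much of the new information in helper $i$'s signal is predicted by the side information of sink $i$.

\begin{theorem}\label{th:main}
For every $K$-round transcript:
\begin{enumerate}
\item[(a)] if $G$ is decomposable, then $r\in\Theta\,\cA(G)$;
\item[(b)] if $G$ is a tournament, then $r(J)\le K\Theta$ for every acyclic set $J$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Conditional divergence:} For functions $X,Y$ of $(D,V,A_{[k]})$, put
\[
\delta(X|Y):=\KL(\mathbb P_{XY}\|\mathbb Q_{XY})-\KL(\mathbb P_Y\|\mathbb Q_Y).
\]
This quantity obeys the chain rule. By data processing it lies in $[0,\Theta]$, and it does not increase when $X$ is replaced by a function of $(X,Y)$. It vanishes when $X$ is a function of $Y$. If $X$ and $Z$ are independent given $Y$ under $\mathbb Q$, then
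\begin{align}
\delta(X|Y,Z)=\delta(X|Y)+I(X;Z|Y).\label{eq:identity}
\end{align}
Here and below, mutual information is computed under $\mathbb P$.

List the variables
\[
E_1^1,\dots,E_k^1,\ \dots,\ E_1^K,\dots,E_k^K,\ A_1,\dots,A_k
\]
as $F_1,F_2,\dots$, and write $F^t:=(F_1,\dots,F_t)$. Let $o(t)\in[k]$ be the subscript of the $t$th entry in this list, so that $F_t$ is a function of $(D,A_{o(t)},F^{t-1})$. Conditioning on a function of one member of an independent family leaves the family independent. By induction on $t$,
\begin{align}
V,A_1,\dots,A_k\ \text{ are independent given }(D,F^t)\text{ under }\mathbb Q.\label{eq:rect}
\end{align}
This fact justifies each use of \eqref{eq:identity} below.

\emph{Part (a):} For $i\in S\subseteq[k]$, define the \emph{share} of $i$ in $S$ by
\begin{align}
g_i(S):=\sum_{t:\,o(t)=i}\delta(F_t\,|\,D,V,A_{\bar S},F^{t-1})\ \ge0.
\end{align}
Enlarging $S$ removes variables from the conditioning, so \eqref{eq:identity} gives
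\begin{align}
g_i(S')\le g_i(S)\qquad\text{for }i\in S\subseteq S'.\label{eq:P1}
\end{align}
If $o(t)\notin S$, then $F_t$ is a function of $(D,A_{\bar S},F^{t-1})$ and its conditional divergence is zero. The list ends with all the $A_i$, so the chain rule gives
\[
\sum_{i\in S}g_i(S)=\delta(A_S\,|\,D,V,A_{\bar S})=\Theta-\KL(\mathbb P_{DVA_{\bar S}}\|\mathbb Q_{DVA_{\bar S}}).
\]
Consequently
\begin{align}
\sum_{i\in S}g_i(S)\le\sum_{i\in S'}g_i(S')\le\Theta\qquad\text{for }S\subseteq S'.\label{eq:P2}
\end{align}
Now let $F_t=E_i^\kappa$. Two uses of \eqref{eq:identity} give
\begin{align}
I(E_i^\kappa;V,A_{M(i)}|D,\Pi^\kappa)&\le\delta(E_i^\kappa\,|\,D,V,A_{M(i)},\Pi^\kappa)\label{eq:step}\\
&\le\delta(F_t\,|\,D,V,A_{M(i)},F^{t-1}).\nonumber
\end{align}
The second step is valid because the added variables $E_j^\kappa$, $j<i$, are functions of $(D,\Pi^\kappa)$ and of the $A_j$ with $j\ne i$. Summing over $\kappa$ gives $r_i\le g_i(N[i])$. Lemma \ref{lem:shares} in Appendix \ref{app:shares} shows that \eqref{eq:P1} and \eqref{eq:P2} force the vector $(g_i(N[i]))_i$ to lie in $\Theta\cA(G)$. This proves (a).

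\emph{Part (b):} Order $J$ as $j_1,\dots,j_p$ so that each vertex conflicts with all earlier ones, and put $J_l:=\{j_1,\dots,j_l\}$. Then $M(j_l)\subseteq\bar J_l$. By \eqref{eq:step}, data processing and \eqref{eq:identity}, the $\kappa$th term of $r_{j_l}$ is at most
\[
\delta(A_{j_l}\,|\,D,V,A_{M(j_l)},\Pi^\kappa)\le\delta(A_{j_l}\,|\,D,V,A_{\bar J_l},\Pi^\kappa).
\]
The sum over $l$ telescopes to $\delta(A_J|D,V,A_{\bar J},\Pi^\kappa)\le\Theta$. Summing over $\kappa$ proves (b).
\end{IEEEproof}

\begin{remark}
Fact \eqref{eq:rect} is the rectangle property of communication protocols, which also underlies dependence balance bounds \cite{HW}. Condition \eqref{eq:P1} is known in cost sharing as population monotonicity \cite{Sprumont}. Part (b) applies the acyclic-set argument of \cite{BBJK} once per round. That argument loses a factor of $K$, and the purpose of the shares is to avoid this loss.
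\end{remark}

\section{Achievable rate regions}\label{sec:ach}

\begin{theorem}\label{th:ach}
In both the non-reciprocal and the reciprocal network:
\begin{enumerate}
\item[(a)] $\cR(\cA_K(G))\subseteq\cC_K$ for every $G$ and $K$;
\item[(b)] if $G=T_L$, then $\cR([0,2^{-L}]^k)\subseteq\cC_1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
With point-to-point channel codes, node $v$ can deliver bits at any total rate below $c_v$ to all nodes that hear it, divided among the slots as we wish. It is therefore enough to describe a code on binary packets.

\emph{Code for an acyclic set:} Let $J$ be acyclic with $|J|\le K$. Order it so that each vertex conflicts, within $J$, only with earlier vertices. For each $i\in J$ we carry one uplink packet $p_i$ and one downlink packet $q_i$.

In the first slot, each $s_i$ with $i\in J$ sends $p_i$, and the relay sends $\bigoplus_{j\in J}p_j$. Sink $t_i$ removes the packets that it overheard and is left with
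\begin{align}
p_i\oplus z_i,\qquad\text{where }\ z_i:=\bigoplus_{j\in J\cap N(i)}p_j.\label{eq:key}
\end{align}
Let $i$ be the $l$th vertex of $J$. By the start of slot $l$, the base station has decoded the uplink packets of all earlier vertices, so it knows $z_i$. It sends $q_i\oplus z_i$. Helper $e_i$ adds $p_i$ and broadcasts $q_i\oplus z_i\oplus p_i$. The base station recovers $p_i$, and $t_i$ recovers $q_i$ using \eqref{eq:key}.

This code uses one packet from each source and each helper in $J$, one from the relay, and $|J|$ from the base station.

\emph{Part (a):} Take $(u,d)\in\cR(\cA_K(G))$ and put $\rho'_i:=\max\{0,u_i+d_i-c_{e_i}\}$. By \eqref{eq:R1} and \eqref{eq:R3}, we have $\rho_i'\le\min\{u_i,d_i,\rho_i\}$. Hence $\rho'=c_\nr\sum_J\lambda_J\one_J$ for a probability vector $\lambda$ on the acyclic sets of size at most $K$. Run the codes for all these sets in the same $K$ slots, at rates $c_\nr\lambda_J$. Carry the remaining rates $u_i-\rho'_i$ and $d_i-\rho'_i$ by plain forwarding. The loads of $s_i$, $e_i$ and $0$ are $u_i$, $u_i+d_i-\rho_i'$ and $d([k])$, and the relay's load is at most $c_\nr$. All of these are within their limits.

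\emph{Part (b):} We use an ordinary index code of $2^L$ packets, defined recursively. For $T_0$ it is the uplink packet itself. For $T_L$, let $x_0,x_1,x_2$ be the codewords of the three blocks, and send $(x_0\oplus x_1,\,x_1\oplus x_2)$. Each sink overhears all sources of one other block. It can therefore compute one of the $x_j$, and hence the codeword of its own block. By induction $t_i$ recovers $p_i$. The base station sends $q_i$ and the helper sends $p_i\oplus q_i$, all in one slot. This supports any $\rho'_i\le2^{-L}c_\nr$, with shorter packets padded at the relay. The remaining rates are forwarded as in (a).
\end{IEEEproof}

\section{Outer bounds}\label{sec:outer}

Let $G$ be decomposable and $1\le K\le\infty$. If $G$ is a tournament, put
\[
\cB_K(G):=\{\rho\in\cA(G):\ \rho(J)\le K\text{ for every acyclic }J\}.
\]
Otherwise put $\cB_K(G):=\cA(G)$. Let $\beta_K(G)$ be the maximum of $\rho([k])$ over $\cB_K(G)$. From Section \ref{sec:acyclic},
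\begin{align}
\beta_K(O_k)=\min\{K,k\},\qquad\beta_K(T_L)\le2^L,\qquad\beta_1(T_L)\le(3/2)^L.\label{eq:beta}
\end{align}
The last bound follows by averaging $\rho(J)\le1$ over the random acyclic set described there. Finally, define
\[
\bar c_{e_i}:=\Delta_{e_i}C(2P_{e_i})\le c_{e_i}+\Delta_{e_i},\qquad\bar c_0:=\Delta_0C(kP_0)\le c_0+\Delta_0\log k.
\]

\begin{theorem}\label{th:outer}
(Outer bound) Let $G$ be decomposable and $(u,d)\in\cC_K$.
\begin{enumerate}
\item[(a)] In the non-reciprocal network, \eqref{eq:R1} holds, $d([k])\le\bar c_0$, and there is a $\rho\in c_\nr\cB_K(G)$ with
\begin{align}
u_i+d_i\le\bar c_{e_i}+\rho_i\qquad\text{for all }i\in[k].\label{eq:outA}
\end{align}
\item[(b)] In the reciprocal network, with $\sigma:=\sum_i\big(\Delta_{s_i}C(3P_{s_i})-u_i\big)$,
\begin{align}
\sum_i(u_i+d_i)\le\sum_i\bar c_{e_i}+\beta_K(G)\,(c_\nr+\sigma)+\sigma.\label{eq:outB}
\end{align}
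\end{enumerate}
If the base station is non-adaptive, these bounds hold with $K=1$, however many slots are used.
\end{theorem}

\begin{remark}
In the non-reciprocal network the branches are independent, so only the relay contributes to $\Theta$. In the reciprocal network, sources can coordinate and can forward downlink data. The resulting dependence is paid for out of their spare rate $\sigma$, which is added to the relay's budget. The proof is in Appendix \ref{app:outer}.
\end{remark}

\section{Capacity results and comparisons}\label{sec:compare}

\subsection{Non-reciprocal networks}
We say that $\cR$ \emph{describes $\cC$ to within $\eta$ bits} if $\cR\subseteq\cC$ and every point of $\cC$ can be moved into $\cR$ by lowering its rates by at most $\eta$ in total.

\begin{theorem}\label{th:cap}
Consider the non-reciprocal network with any powers and durations.
\begin{enumerate}
\item[(a)] If $G$ is decomposable, then $\cR(\cA(G))$ describes $\cC_\infty$ to within $\log(2k)$ bits. This region is achievable with $k$ slots.
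\item[(b)] If $G=O_k$, then for every $K$ the region $\cR\big(\{\rho\in[0,1]^k:\rho([k])\le K\}\big)$ describes $\cC_K$ to within $\log(2k)$ bits.
\end{enumerate}
If $c_0\ge\sum_ic_{e_i}$, the gap is at most one bit in both cases.
\end{theorem}

\begin{IEEEproof}
In (a) we have $\cA_k(G)=\cA(G)=\cB_\infty(G)$. In (b) the stated polytope has $0$--$1$ vertices, so it equals both $\cA_K(O_k)$ and $\cB_K(O_k)$. Theorem \ref{th:ach} gives achievability.

Now take an achievable point and apply Theorem \ref{th:outer}(a). Lower each $d_i$ by $\min\{d_i,\Delta_{e_i}\}$. Then \eqref{eq:R3} holds, either by \eqref{eq:outA} or, if $d_i$ has become zero, by \eqref{eq:R1}. This costs at most one bit in total. A further reduction by at most $\Delta_0\log k$ gives \eqref{eq:R2}. If $c_0\ge\sum_ic_{e_i}$, then \eqref{eq:R2} already follows from \eqref{eq:R1}.
\end{IEEEproof}

Each direction alone needs only one slot. In case (b), however, every further slot lets the same relay transmission be used once more, up to $k$ times.

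\begin{remark}\label{rem:pentagon}
Part (a) does not extend to all digraphs. Let $G$ be the pentagon, in which $i$ conflicts with $i\pm1$ modulo $5$. Its acyclic sets have at most two vertices. Suppose that the relay sends $p_1\oplus p_3\oplus p_4\oplus p_5$ and $p_2\oplus p_3\oplus p_5$. Sinks $4,5,3,1,2$ can then compute
\[
p_4,\qquad p_5,\qquad p_3\oplus p_4,\qquad p_1\oplus p_5,\qquad p_2\oplus p_3,
\]
respectively. Cancellation in this order serves all five branches with two relay packets. An ordinary index code for the pentagon needs $5/2$ packets, although its acyclic-set bound is two \cite{BKL}. Adaptation thus removes the gap in this standard example, so counterexamples built for acyclic networks cannot simply be reused here.
\end{remark}

\subsection{Reciprocal networks}
Give every node the same power $P$, and fix
\begin{align}
\Delta_{s_i}=\Delta_{e_i}=\Delta_\nr=\frac1{3k+1},\qquad\Delta_0=\frac k{3k+1},\qquad x:=\frac{C(P)}{3k+1}.\label{eq:dur}
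\end{align}
The base station hears only the helpers, so the uplink sum capacity is $kx$. Let $d^*$ be the largest downlink sum rate that is achievable together with $u_i=x$ for all $i$.

\begin{theorem}\label{th:recip}
In the reciprocal network with equal powers and durations \eqref{eq:dur},
\[
\beta x\le d^*\le\beta x+\beta+1,
\]
where $\beta$ is given in Table \ref{tab:gain}.
\end{theorem}

\begin{table}[h]
\caption{Downlink sum rate at full uplink, in units of $x$}\label{tab:gain}
\centering
\begin{tabular}{l|l||c|c}
\hline
Digraph & Operation & $\beta$ & Allowed by edge-cut bounds\\ \hline
$O_k$ & non-adaptive base station & $1$ & $k$\\
$O_k$ & $K$ slots & $\min\{K,k\}$ & $k$\\ \hline
$T_L$ & non-adaptive base station & $(3/2)^L$ & $3^L$\\
$T_L$ & $K$ slots, $2^L\le K\le\infty$ & $2^L$ & $3^L$\\ \hline
\end{tabular}
\end{table}

\begin{IEEEproof}
For the lower bound, use Theorem \ref{th:ach} with $u_i=x$ and $d_i=\rho_i$. In the third row take $\rho_i=2^{-L}x$. In the other rows take $\rho=x\one_J$ with $J$ acyclic and $|J|=\beta$. A one-slot code has a non-adaptive base station, because the base station speaks first.

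For the upper bound, use \eqref{eq:beta} and \eqref{eq:outB}. Here $\sum_i\bar c_{e_i}-kx\le1/3$ and $\sigma\le(\log3)/3<2/3$.
\end{IEEEproof}

The last column of the table is justified by Theorem \ref{th:cut} below. For the directed triangle $T_1$, the three values are $3/2$, $2$ and $3$. For $T_L$ they are about $k^{0.37}$, $k^{0.63}$ and $k$.

\subsection{Comparison with cut bounds}
We treat all edge-cut bounds at once. Fix $G$ and one of its two networks. A \emph{counting bound of order $b$} is an inequality
\begin{align}
\sum_i(a_iu_i+a_i'd_i)\le\sum_vb_vc_v\label{eq:count}
\end{align}
with nonnegative integer coefficients and $b_\nr\le b$ that holds on $\cC_\infty$, for all powers and durations, up to an additive constant independent of them. An \emph{edge-cut bound} is the special case in which all coefficients are $0$ or $1$, with each node's broadcast playing the role of an edge. This case includes the cut-set bound, up to a constant, and edge-cut inequalities of the kinds in \cite{KS,HKL,KATW}.

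\begin{theorem}\label{th:cut}
Let $G$ be a tournament, $b\ge1$ and $x>0$. Suppose that $c_{s_i}=c_{e_i}=x$ for all $i$, $c_0=kx$ and $c_\nr=(2^b-1)x$. Then, in either network, the tuple with $u_i=d_i=x$ for all $i$ satisfies every counting bound of order $b$.
\end{theorem}

\begin{IEEEproof}
Given \eqref{eq:count}, define the integers $w_i:=a_i+a_i'-b_{s_i}-b_{e_i}-b_0$. We must show that $w([k])\le b_\nr(2^b-1)$.

Let $J$ be acyclic. Choose powers and durations so that $c_\nr=y$, $c_0=|J|y$, and $c_{s_i}=c_{e_i}=y$ for $i\in J$, with all other $c_v$ zero. By Theorem \ref{th:ach}, the rates $u_i=d_i=y$ for $i\in J$ are achievable. Substituting into \eqref{eq:count} and letting $y\to\infty$ gives $w(J)\le b_\nr$.

In particular, $w_i\le b_\nr$ for every $i$, and the set $I:=\{i:w_i\ge1\}$ has no acyclic subset of size $b_\nr+1$. Every tournament on $2^q$ vertices has an acyclic set of size $q+1$: choose a vertex, keep the larger of its two neighborhoods, and repeat. Hence $|I|\le2^{b_\nr}-1$, and $w([k])\le w(I)\le b_\nr(2^b-1)$.
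\end{IEEEproof}

\subsection{Optimized phase durations}
The rate regions in \cite{KSD} are compared after the phase durations have been optimized. The gaps above survive this step. Let $\Sigma_K$ be the supremum of $\sum_i(u_i+d_i)$ over $\cC_K$ and over all durations.

\begin{corollary}\label{cor:two}
Let $0<\epsilon<1$, and let $b$ and $K$ be positive integers.
\begin{enumerate}
\item[(a)] There are a non-reciprocal network, powers and durations for which a tuple of sum rate at least $(2-\epsilon)\Sigma_\infty>0$ satisfies every counting bound of order $b$.
\item[(b)] There are a non-reciprocal network with $O(K/\epsilon)$ terminals and powers for which $\Sigma_\infty\ge(2-\epsilon)\Sigma_K>0$. The same ratio holds against non-adaptive base stations using any number of slots.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For parameters $\Lambda,\theta,\beta>0$, choose the powers so that
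\[
C(P_{e_i})=\Lambda,\qquad C(P_0)=C(P_{s_i})=\Lambda/\theta,\qquad C(P_\nr)=\Lambda/\beta.
\]
If $\beta_{K'}(G)\le\beta$, then summing \eqref{eq:outA} gives $\Sigma_{K'}\le\Lambda+1$. On the other hand, the values $c_{s_i}=c_{e_i}=x$, $c_0=kx$ and $c_\nr=yx$ use total duration one when
\begin{align}
2kx=\frac{2\Lambda}{1+2\theta+y\beta/k}.\label{eq:point}
\end{align}

For (a), take $G=T_L$, $\beta=2^L$ and $y=2^b-1$. Then $\Sigma_\infty\le\Lambda+1$, while Theorem \ref{th:cut} supplies a tuple of sum rate \eqref{eq:point}. Choose $L$ and $\Lambda$ large and $\theta$ small.

For (b), take $G=O_k$, $\beta=K$ and $y=1$. Then $\Sigma_K\le\Lambda+1$, and the same bound holds for a non-adaptive base station. Theorem \ref{th:ach} achieves \eqref{eq:point} with $k$ slots. Choose $k=\lceil4K/\epsilon\rceil$, $\Lambda$ large and $\theta$ small.
\end{IEEEproof}

\begin{remark}
The factor two is the largest possible for any topology with gains in $\{0,1\}$. Suppose that a tuple satisfies all edge-cut bounds. Then, for each set $Z$ of nodes, the uplink messages whose every route uses a transmitter in $Z$ have total rate at most $\sum_{v\in Z}c_v$. The same holds for the downlink. By the max-flow min-cut theorem, each direction alone can be routed. Half of the tuple is therefore achievable by plain forwarding, with enough slots and a non-adaptive base station. Every achievable tuple satisfies these particular cut inequalities up to a constant. Hence adaptation also gains at most a factor of two, up to an additive constant.
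\end{remark}

\section{Conclusion}\label{sec:concl}
Once terminals forward for one another, a common base station does not give the two-way problem a min-cut characterization. In the worst case, edge-cut bounds promise almost twice the sum capacity. A base station that adapts to the uplink can almost double the sum capacity, and it may need a number of slots proportional to the number of terminals to do so. For decomposable digraphs, the capacity region of the non-reciprocal network is governed by the polytope of acyclic sets, up to a constant gap.

We have not determined the region for arbitrary digraphs, where Remark \ref{rem:pentagon} shows that other codes are needed. For reciprocal networks, our bounds meet up to a constant only when the sources have bounded spare rate.

\appendices

\section{Lemma for Theorem \ref{th:main}}\label{app:shares}

\begin{lemma}\label{lem:shares}
Let the numbers $g_i(S)\ge0$, for $i\in S\subseteq[k]$, satisfy \eqref{eq:P1} and \eqref{eq:P2}. If $G$ is decomposable, then $(g_i(N[i]))_{i\in[k]}\in\Theta\,\cA(G)$.
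\end{lemma}

\begin{IEEEproof}
For disjoint sets $S,B\subseteq[k]$, put
\[
\gamma(S|B):=\sum_{i\in S}g_i(S\cup B).
\]
By \eqref{eq:P1}, $\gamma$ is nonincreasing in $B$. It is also nondecreasing in $S$. Indeed,
\[
\gamma(S|B)=\sum_{i\in S\cup B}g_i(S\cup B)-\sum_{i\in B}g_i(S\cup B),
\]
and when $S$ grows, the first sum cannot fall, by \eqref{eq:P2}, while the second cannot rise, by \eqref{eq:P1}.

We prove the following claim by induction on the decomposition. If the induced digraph $G[S]$ is decomposable and $B$ is disjoint from $S$, then
\begin{align}
\Big(g_i\big((N[i]\cap S)\cup B\big)\Big)_{i\in S}\in\gamma(S|B)\,\cA(G[S]).\label{eq:claim}
\end{align}
The lemma is the case $S=[k]$ and $B=\emptyset$, since $\gamma([k]|\emptyset)\le\Theta$.

For a single vertex, \eqref{eq:claim} holds by the definition of $\gamma$. Otherwise $G[S]$ is obtained by substituting decomposable blocks $G[S_j]$ into an elementary digraph $H$. For a set $J$ of vertices of $H$, write $S_J:=\bigcup_{j\in J}S_j$. Put
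\[
B_j:=B\cup\bigcup_{l:\,j\to l\text{ in }H}S_l,\qquad y_j:=\gamma(S_j|B_j).
\]
For $i\in S_j$ we have $(N[i]\cap S)\cup B=(N[i]\cap S_j)\cup B_j$. By induction, the part of the vector in \eqref{eq:claim} that belongs to block $j$ lies in $y_j\cA(G[S_j])$. We now check the inequalities \eqref{eq:elem} for $y$.

\emph{Cliques:} If $J$ is a clique of $H$ and $j\in J$, then $B_j\supseteq B\cup(S_J\setminus S_j)$. Hence
\[
y(J)\le\sum_{j\in J}\gamma\big(S_j\,|\,B\cup(S_J\setminus S_j)\big)=\gamma(S_J|B)\le\gamma(S|B).
\]

\emph{Cycles:} Let $J$ be a directed cycle of $H$, and let $j^+$ be the successor of $j$ on it. The two monotonicity properties of $\gamma$ give
\begin{align*}
y_j&\le\gamma(S_j\,|\,B\cup S_{j^+})\le\gamma(S_J\setminus S_{j^+}\,|\,B\cup S_{j^+})\\
&=\gamma(S_J|B)-\sum_{i\in S_{j^+}}g_i(S_J\cup B).
\end{align*}
As $j$ runs over $J$, the subtracted sums add up to $\gamma(S_J|B)$. Hence
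\[
y(J)\le(|J|-1)\gamma(S_J|B)\le(|J|-1)\gamma(S|B).
\]

\emph{Combining the blocks:} Since $H$ is elementary, $y=\gamma(S|B)\,\mathbb E\one_I$ for some random acyclic set $I$ of $H$. The part of the vector in block $j$ equals $y_j\mathbb E\one_{I_j}$ for some random acyclic set $I_j\subseteq S_j$. Draw all these sets independently and put $I^*:=\bigcup_{j\in I}I_j$. A directed cycle in $I^*$ would either stay inside one $I_j$ or project to a closed directed walk in $I$. Both are impossible, so $I^*$ is acyclic. The vector in \eqref{eq:claim} equals $\gamma(S|B)\,\mathbb E\one_{I^*}$, which proves the claim.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:outer}}\label{app:outer}

\begin{IEEEproof}
Take a sequence of codes with vanishing error probability. Sinks never transmit, so we may let all sinks that hear a given transmission share the same noise. This changes no individual decoder's error probability.

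\emph{Variables:} Write $U:=U_{[k]}$ and $D:=D_{[k]}$, and define the following.
\begin{itemize}
\item $V$ is the relay's signal as received by the sinks, over the whole block.
\item $Y_i$ is the signal of $s_i$ as received by $e_i$, by $\nr$ and by the sinks, over the whole block. It consists of three noisy copies. If no sink hears $s_i$, the third copy is fictitious.
\item $Z_i$ consists of the noise at $e_i$ during the base station's phases, together with the noise at $0$ and at $t_i$ during the phases of $e_i$.
\item $A_i:=(Y_i,Z_i)$. We write $A$, $Y$ and $Z$ for the full collections.
\item $E_i^\kappa$ is the signal of $e_i$ in slot $\kappa$ as received by $0$ and by $t_i$. We write $E_i:=(E_i^\kappa)_\kappa$ and $E:=(E_i)_i$.
\end{itemize}

The base station speaks first in each slot and hears only the helpers. Its inputs up to slot $\kappa$ are therefore functions of $(D,\Pi^\kappa)$. Helper $e_i$ receives signals only from $0$ and $s_i$. Thus \eqref{eq:transcript} holds in both networks, and $E$ is a function of $(D,A)$.

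If the base station is non-adaptive, then $E_i$ is a function of $(D,A_i)$. In that case we merge all slots into one round and take $K=1$ in the rest of the proof.

We repeatedly use one standard fact. Given the messages, and any noises other than its own, a collection of received symbols has differential entropy at least that of its own noise. This follows from the chain rule in time order, since each noise sample is independent of the past and of the current input.

\emph{The budget:} Let $\Gamma$ be the relative entropy between the law of $(D,A_1,\dots,A_k)$ and the product of its marginals. The relay's input is a function of $A$, and the noise in $V$ is independent of $(D,A)$. Therefore
\begin{align}
\Theta=\Gamma+I(D,A;V)\le\Gamma+nc_\nr,\qquad I(D;V,A)=I(D;A)\le\Gamma.\label{eq:budget}
\end{align}
In the non-reciprocal network the sources hear nothing. Hence $D,A_1,\dots,A_k$ are independent and $\Gamma=0$.

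In the reciprocal network, $D,Z_1,\dots,Z_k$ are still independent, so
\begin{align*}
\Gamma&=\sum_ih(A_i)-h(A|D)\le\sum_ih(Y_i)-h(Y|D,Z)\\
&=\sum_ih(Y_i)-h(Y|U,D,Z)-I(U;Y|D,Z).
\end{align*}
By the fact above and the Gaussian maximum-entropy bound, the first two terms together are at most $n\sum_i\Delta_{s_i}C(3P_{s_i})$. The base station decodes $U$ from $(D,E)$, which is a function of $(D,Y,Z)$, and $U$ is independent of $(D,Z)$. Fano's inequality gives $I(U;Y|D,Z)\ge nu([k])-o(n)$. Hence
\begin{align}
\Gamma\le n\sigma+o(n).\label{eq:Gamma}
\end{align}
In both networks $\Theta$ is finite, and Theorem \ref{th:main} gives
\begin{align}
r\in\Theta\,\cB_K(G).\label{eq:rin}
\end{align}

\emph{Downlink rates:} Let $\nu_i$ be the differential entropy of the noise contained in $E_i$, and put
\[
\mu_i:=\sum_\kappa h(E_i^\kappa|D,\Pi^\kappa)-\nu_i.
\]
Since $E_i$ consists of two noisy copies of the helper's input, $h(E_i)\le n\bar c_{e_i}+\nu_i$. By the chain rule and \eqref{eq:r},
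\[
h(E_i|D,V,A_{M(i)})\ge\sum_\kappa h(E_i^\kappa|D,V,A_{M(i)},\Pi^\kappa)=\mu_i+\nu_i-r_i.
\]
The observation of $t_i$ is a function of $(E_i,V,A_{M(i)})$. Fano's inequality now gives
\begin{align}
nd_i&\le I(D_i;V,A)+I(D;E_i|V,A_{M(i)})+o(n)\nonumber\\
&\le I(D_i;V,A)+n\bar c_{e_i}-\mu_i+r_i+o(n).\label{eq:down}
\end{align}

\emph{Part (a):} Here $I(D_i;V,A)=0$. The pairs $(U_j,A_j)$ are independent given $D$. By the induction that gave \eqref{eq:rect}, they remain independent given $(D,\Pi^\kappa)$. So, given $(D,\Pi^\kappa)$, the outputs of the other helpers in slot $\kappa$ are independent of $(U_i,E_i^\kappa)$. It follows that
\[
nu_i-o(n)\le I(U_i;E|D)=\sum_\kappa I(U_i;E_i^\kappa|D,\Pi^\kappa)\le\mu_i.
\]
Adding \eqref{eq:down} gives $u_i+d_i\le\bar c_{e_i}+r_i/n+o(1)$. By \eqref{eq:budget} and \eqref{eq:rin}, the vector $r/n$ lies in the compact set $c_\nr\cB_K(G)$. Any limit point $\rho$ of these vectors satisfies \eqref{eq:outA}.

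The other inequalities in (a) are cut-set bounds \cite{EGK}.
\begin{itemize}
\item The only link leaving the set formed by $s_i$, $\nr$ and all sinks is $s_i\to e_i$. This gives $u_i\le c_{s_i}$.
\item After $e_i$ is added to that set, the only link leaving it is $e_i\to0$. This gives $u_i\le c_{e_i}$.
\item The only link entering the set formed by $t_i$, $\nr$ and all sources is $e_i\to t_i$. This gives $d_i\le c_{e_i}$.
\item The base station is heard by $k$ nodes. This gives $d([k])\le\bar c_0$.
\end{itemize}

\emph{Part (b):} By subadditivity of entropy within each round,
\[
\sum_i\mu_i\ge h(E|D)-\sum_i\nu_i\ge h(E|D)-h(E|U,D)=I(U;E|D)\ge nu([k])-o(n).
\]
The messages $D_i$ are independent, so $\sum_iI(D_i;V,A)\le I(D;V,A)\le\Gamma$ by \eqref{eq:budget}. Summing \eqref{eq:down} over $i$ and using \eqref{eq:budget} and \eqref{eq:rin}, we obtain
\[
n\sum_i(u_i+d_i)\le n\sum_i\bar c_{e_i}+\beta_K(G)(nc_\nr+\Gamma)+\Gamma+o(n).
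\]
Together with \eqref{eq:Gamma}, this gives \eqref{eq:outB}.
\end{IEEEproof}

\end{document}
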